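# DISTRACTORS ERASE THE HYBRID ADVANTAGE: A COLLAPSE THEOREM FOR LENGTH GENERALIZATION OVER GROWING ALPHABETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hybrid models pair attention, which recalls facts about any number of entities, with linear recurrence, which tracks state. One would expect them to track the states of any number of entities. We prove that, for length generalization with a fixed-precision residual stream, recurrent memory of sublinear size contributes nothing to this. Call a task *distractor-invariant* if its answer ignores statements about unrelated entities. On every such task, the hybrid language H-RASP collapses to its Transformer slice. The models collapse too: either a Transformer solves the task at all lengths, at most comparing the names held at one position, or every hybrid needs recurrent state linear in the number of names. This holds for arbitrary real transition matrices, in exact arithmetic, at any fixed depth. As a consequence, H-RASP can track a language separately for each entity exactly when that language is in C-RASP. Even reading the last value written to a variable requires linear state.

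## 1 INTRODUCTION

Hybrid models interleave attention with Linear RNN (LRNN) layers. The case for them rests on a division of labor: attention recalls, recurrence tracks state, and the two compose (Merrill et al., 2026; Cooper et al., 2026a). Anonymous (2026) turned this picture into a theory of length generalization. Their language H-RASP has a match operation, which compares symbols from a growing alphabet, and a monoid product, which runs any finite automaton. They give a generalization guarantee for H-RASP tasks and exhibit a task that needs both operations.

Their upper bound for hybrids concerns finite alphabets only. Yet the most basic combination of recall and state tracking needs a growing alphabet. Programs introduce variables and overwrite them, and stories introduce objects and move them. Li & Merrill (2026) call this open-world state tracking and suggest that it may explain part of the advantage of hybrids in language modeling. Can hybrids length generalize on it?

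Standard arguments do not settle this. Negative results for Transformers reduce from flip-flop or parity (Sarrof et al., 2026), but hybrids solve both, for any fixed set of entities at once. Counting bits does not suffice either: attention keeps the whole input available, and an exact real state can hold unboundedly many bits. The layers might also cooperate, with attention storing the entities and recurrence updating them one at a time.

We show that such cooperation never helps on tasks that must ignore unrelated entities:

- **H-RASP collapses.** A distractor-invariant task is in H-RASP if and only if it is in the Transformer slice of H-RASP (Theorem 2).
- **Hybrid models collapse.** For each such task, either recurrent memory is unnecessary, or $n$ names require state size $\Omega(n)$ (Theorem 3).
- **Entity tracking has an exact characterization.** The per-entity version of a language $L$ is in H-RASP if and only if $L\in$ C-RASP (Theorem 4). For regular $L$ this is decidable.

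All three follow from one result (Theorem 1), which also covers nonlinear recurrent layers. No complexity conjecture is used.

| Task | In H-RASP? | State needed for $n$ names |
|---|---|---|
| Per-entity $L$, for $L\in$ C-RASP | yes | none |
| Per-entity $L$, for $L\notin$ C-RASP | no | $\Omega(n)$, with rounded heads |
| Last write, toggle, shell game | no | $\Theta(n)$ |
| Connectivity | no | $\Omega(n)$ |

Table 1: **Key results.**

## 2 BACKGROUND & PRELIMINARIES

### 2.1 Tasks over a Growing Alphabet

Let $\Sigma$ be finite and let $\mathcal C=\{c_1,c_2,\dots\}$ be an ordered set of *names*. A *renaming* is a permutation of $\mathcal C$. Fix $r\ge1$. A *statement* has the form $\sigma(a_1,\dots,a_r)$ with $\sigma\in\Sigma$ and $a_1,\dots,a_r\in\mathcal C$. A *task* maps nonempty sequences of statements to $\{0,1\}$. Two statements of an input are *adjacent* if they share a name. This defines the *components* of the input.

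**Definition 1** (Distractor invariance). *A task $f$ is distractor-invariant if it is unchanged by renamings and by deleting all statements outside the component of the last statement.*

For example, take $r=1$ and $L\subseteq\Sigma^+$. The task $\mathrm{Key}(L)$ asks whether the symbols attached so far to the current name spell a word of $L$.

Models read a start token followed by the statements, each written as $r+1$ tokens. Any number of blank tokens may precede a statement. The answer is read at the last token.

### 2.2 Sequence Model Architectures

**Records:** A *record* $x$ has a *label* $x[*]$ from a finite set. It gives each name $c$ a *tag* $x[c]$ from a finite set containing $0$. It *holds* the names with nonzero tags, and holds at most some fixed number $W$ of them. The *type* of $x$, or of a pair $(x,c)$ with $c\in\mathcal C\cup\{*\}$, is its orbit under renamings. The *pattern* of a pair of records is its orbit. There are finitely many types and patterns.

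In a sequence of records, the positions $j<i$ split into *groups* according to the pattern of $(x_i,x_j)$. Fix $\delta>0$ with $1/\delta$ an integer. A name is *frequent* in a nonempty set of positions if at least a $\delta$ fraction of their records hold it. It is *visible* at $i$ if $x_i$ holds it or it is frequent in some group.

**Residual stream:** Let $\mathbb G$ be the multiples of $2^{-p}$ in $[-2^p,2^p]$. A residual vector is a record whose label (the shared block) and tags (one block per name) lie in $\mathbb G^d$. Write $\bar x=(x[*],\sum_c x[c])$. The embedding is any function of the last $\Delta$ tokens that commutes with renamings. The answer is a function of the final label. Arithmetic inside a layer is exact.

**Attention layers:** A head has matrices $M,M',V,V'$ over $\mathbb G$. It uses softmax with logarithmic scaling, so that $\alpha_{tj}\propto t^{s(x_t,x_j)}$ for $j\le t$, where

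$$s(x,y)=\bar x^\top M\bar y+\sum_c x[c]^\top M'y[c],\qquad o_t[*]=\sum_{j\le t}\alpha_{tj}V\bar x_j,\qquad o_t[c]=\sum_{j\le t}\alpha_{tj}V'x_j[c].$$

With the heads concatenated, the layer outputs

$$x'_t[*]=F(\bar x_t,o_t[*]),\qquad x'_t[c]=F'(\bar x_t,o_t[*],x_t[c],o_t[c]).$$

The maps $F,F'$ take values in $\mathbb G^d$ and are *semialgebraic*: the signs of finitely many real polynomials determine them. This covers ReLU, Heaviside, reciprocals and normalization, followed by rounding. In particular, attention can retrieve names as well as compare them.

We require $x'_t[c]=0$ when $c$ is not visible. A model is *head-rounded* if $F,F'$ see $o_t$ only after rounding to the nearest multiple of $2^{-p'}$, for some $0\le p'\le p$. Adding rounded heads to the residual stream meets the visibility requirement automatically for small $\delta$, since an invisible name contributes less than half a rounding unit.

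**Recurrent layers:** These leave tags unchanged and compute

$$S_t=A_tS_{t-1}+B_t,\qquad x'_t[*]=F(\bar x_t,C_tS_t),\qquad C_tS_t\in\mathbb R^d.$$

Here $A_t,B_t,C_t$ are *arbitrary* real-valued functions of the last $\Delta$ records. Matrix states and multiple heads are included by vectorizing. The *state size* $D$ is the total dimension of the states. The model is *name-blind* if $A_t,B_t,C_t$ depend only on the types of those records.

The *complexity* of a model bounds its numbers of layers and heads, $d$, $p$, $\Delta$, $1/\delta$, and the number and degrees of its polynomials. It does not bound $D$. A *Transformer* has no recurrent layers. An *ordered Transformer* may also update a label from the *order type* of the current record, meaning its label and its nonzero tags listed in increasing order of name.

### 2.3 Theoretical Frameworks for Length Generalization

**RASP variants:** C-RASP (Yang & Chiang, 2024) has symbol tests, Boolean operations, prefix counts $\#[j\le i]\,\psi(j)$, and constants, sums, differences, conditionals and comparisons of counts. C\*-RASP$_{\rm atomic}$[local] adds predicates at fixed backward offsets and the match counts

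$$\#[j\le i,\ w_{j-\gamma}=w_{i-\gamma'}+\omega]\ \psi(j),$$

where $\gamma,\gamma',\omega$ are constants and $+\omega$ shifts the index of a name. H-RASP further adds periodic predicates and prefix products in finite monoids (Sarrof et al., 2026; Anonymous, 2026).

**Idealized learning:** These frameworks ask a learner to return models of bounded complexity that are correct on ever longer inputs (Huang et al., 2025). We keep this criterion and do not restrict how the models are found, so our negative results apply to every learner.

**Definition 2.** *A model class can length generalize on $f$ if it contains models $\Pi_n$ of bounded complexity such that, for all large $n$, $\Pi_n$ computes $f$ on inputs of at most $n$ tokens over $c_1,\dots,c_n$.*

The hybrids of Anonymous (2026) have arbitrary width and untied weights. Once their recurrent outputs are clipped or normalized, bounded norms reduce them to name-blind, head-rounded models (Lemma 3).

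## 3 THEORETICAL RESULTS

### 3.1 A RASP Variant with Names and Arbitrary Memory

We work with a language that bounds both H-RASP and the models from above. It runs on statements rather than tokens.

**Definition 3** (N-RASP). *At level 0, the statement $\sigma(a_1,\dots,a_r)$ is the record with label $\sigma$ that tags each name with the set of slots it fills. Each step produces the next level in one of two ways.*

- ***Attention.*** *The step has a renaming-invariant weight $g(x,y,c)\in\mathbb Z^k$. For $c\in\mathcal C\cup\{*\}$ it sets*
$$x'_i[c]=\Phi_{i,\tau}\Big(\sum_{j<i}g(x_i,x_j,c)\Big),\qquad \tau=\text{the type of }(x_i,c).$$
*Each $\Phi_{i,\tau}(z)$ is a function of $e$ tests $[Q(z)\ge0]$, where the $Q$ are real polynomials of degree at most $e$. Invisible names must receive tag $0$.*
- ***Memory.*** *The step keeps all tags and sets $x'_i[*]=\mu(x_1,\dots,x_i)$, for an arbitrary function $\mu$.*

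*The answer is a function of the last label at the last level.*

A program is *name-blind* if each $\mu$ depends only on the types of its arguments. It is *linear* if each test at position $i$ has the form

$$\Big[\sum_{a=0}^e\lambda^a\varphi_a(z)\ge\theta\Big],\qquad \lambda\ge i^{1/e},\quad\theta\in\mathbb R, \tag{1}$$

where the $\varphi_a$ are linear forms with integer coefficients in $[-e,e]$. The *skeleton* of a program is everything except the maps $\Phi$ and $\mu$. It includes whether the program is name-blind and whether it is linear.

Given a set $X$ of records, a prefix $y$ induces the *response* $x\mapsto\mu(y,x)$ on $X$. Restrict all names to $c_1,\dots,c_n$, and count the responses induced by prefixes of length below $n$. The *capacity* $\mathrm{cap}_n$ of the step is $\log_2$ of the maximum count over $|X|\le n$. The capacity of a program is the sum over its memory steps.

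A name-blind step has capacity $O(1)$, however much it remembers. An RNN with $s$ bits of state, linear or not, has capacity at most $s$.

**Definition 4** (Guarded programs). *A program is guarded if:*

1. *the maps $\Phi$ do not depend on $i$;*
2. *$g(x,y,c)=0$ unless $y$ shares a name with $x$ or holds the name $c$;*
3. *only groups whose records share a name with $x_i$ count toward visibility;*
4. *each memory step depends only on the order type of the current record.*

Thus a guarded program has no memory and never looks at unrelated statements.

**Theorem 1** (Elimination of memory). *Let $f$ be distractor-invariant and fix a skeleton. At least one of the following holds.*

*(a) A guarded program computes $f$ on all inputs. If the skeleton is name-blind, so is this program. If the skeleton is linear, its tests are linear inequalities with integer coefficients.*

*(b) There is $K$ such that, for every $n\ge K$, every program with this skeleton that computes $f$ on inputs of at most $n$ statements over $c_1,\dots,c_n$ has $\mathrm{cap}_n>n/K$.*

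*Proof outline.* Freeze the memory and all global counts at some moment. What remains is a guarded program, which we call the current *color*. If (a) fails, compactness leaves finitely many colors, each with a short counterexample.

In the name-blind case, write each counterexample with its own names. Then repeatedly append the next statement of the counterexample for the current color. The memory may change at every step, but each counterexample only ever meets its own color. The first one to finish therefore gets the wrong answer.

When memory reads names, different entities may see different colors. A random assignment of colors to entities then works, unless the capacity is linear. We must also stop attention from carrying names between the counterexamples. The full proof is in Appendix B.

### 3.2 H-RASP

**Theorem 2** (Collapse of H-RASP). *A distractor-invariant task is in H-RASP if and only if it is in C\*-RASP$_{\rm atomic}$[local].*

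An H-RASP program is a name-blind, linear N-RASP program, and eliminating its memory leaves only match counts. The proof is in Appendix C.1.

### 3.3 Hybrid Models

**Theorem 3** (Collapse of hybrid models). *Let $f$ be distractor-invariant.*

1. *Name-blind hybrids, of any state size, can length generalize on $f$ if and only if a single Transformer computes $f$ on all inputs.*
2. *Hybrids with state size $o(n)$ can length generalize on $f$ if and only if a single ordered Transformer computes $f$ on all inputs. If none does, every sequence as in Definition 2 has state size $\Omega(n)$.*

*Proof.* By Lemma 1, the models $\Pi_n$ yield programs with finitely many skeletons. These programs are correct up to $n'=\Theta(n)$ statements and names.

For name-blind models the capacity is $O(1)$. So alternative (b) fails for any skeleton that occurs infinitely often, and (a) holds. Lemma 2 turns the guarded program into a Transformer.

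In general, if no ordered Transformer computes $f$, Lemma 2 rules out (a) for every skeleton. Then (b) and Lemma 1 give $\log n+D\log(2+n/D)=\Omega(n)$, hence $D=\Omega(n)$.

Conversely, a Transformer is a name-blind hybrid, and an order-type update is a recurrent layer with $A_t=0$. □

### 3.4 Tracking One Language per Entity

**Theorem 4** (Exact characterization). *For every $L\subseteq\Sigma^+$, the following are equivalent.*

1. *$L\in$ C-RASP.*
2. *$\mathrm{Key}(L)\in$ H-RASP.*
3. *Head-rounded hybrids with state size $o(n)$ can length generalize on $\mathrm{Key}(L)$.*
4. *A head-rounded Transformer computes $\mathrm{Key}(L)$ on all inputs.*

The proof is in Appendix C.2. With one entity, a hybrid tracks every regular language. With unboundedly many, it tracks only those in C-RASP, without even periodic or local predicates. For regular $L$, the conditions are decidable in time polynomial in the size of the syntactic monoid (Yang et al., 2026, Theorem 15).

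## 4 PREDICTIONS FOR CONCRETE TASKS

We report no experiments. The theory makes predictions on the following distractor-invariant tasks.

- **Last write.** The statements are $\mathrm{write}_0(a)$, $\mathrm{write}_1(a)$ and $\mathrm{read}(a)$. Was the latest write to the current name a 1? This is flip-flop (Liu et al., 2023) with many variables.
- **Toggle.** Has the current name occurred an odd number of times?
- **Shell game.** Statements put a ball under cup $a$, swap the contents of cups $a$ and $b$, or ask whether cup $a$ has a ball. We write a one-argument statement by repeating its argument.
- **Connectivity.** Statements add an edge $\{a,b\}$ or ask whether $a$ and $b$ are connected.

**Corollary 1.** *None of these tasks is in H-RASP, and hybrids need state size $\Omega(n)$ to length generalize on any of them. For the first three, one recurrent layer with state size $n$ and identity-plus-rank-one transitions suffices.*

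The proof is in Appendix C.3. On the first three tasks, therefore, no fixed amount of attention reduces the required state by more than a constant factor.

## 5 DISCUSSION

**Related Work:** The closest work is Anonymous (2026), which supplies H-RASP and builds on the growing-alphabet framework of Sarrof et al. (2026). Their growing-alphabet negative results concern one kind of layer at a time. Merrill et al. (2026) and Cooper et al. (2026a) separate hybrids from both pure architectures. Ye et al. (2026) and Cooper et al. (2026b) prove lower bounds for hybrids with a prescribed number or order of layers. Our results cover every fixed depth and ordering, and a whole class of tasks.

The collapse resembles Crane Beach results, in which a neutral letter makes numerical predicates useless (Barrington et al., 2005). Several of our tools are borrowed. Records form orbit-finite sets (Bojańczyk et al., 2014). The translation of rounded heads into inequalities on counts follows Yang et al. (2025a). The Ramsey step follows Naor & Stockmeyer (1995). Choosing colors that the memory cannot avoid everywhere resembles the elimination problem of Ambainis et al. (2001). The argument for last write adapts the reversibility idea of Ambainis et al. (2002).

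**Which Assumptions Matter:** Without distractor invariance, parity already separates H-RASP from its Transformer slice. Corollary 1 shows that linear state does help.

Fixed precision between layers matters too. With an unbounded residual stream, a recurrence could supply the value $\pm2^t$ for a write at time $t$. Exact heads, as in Lemma 2, could sum these values over the current name, and the sign would reveal the last write. Anonymous (2026) leave recurrent outputs unbounded, so Theorem 3 covers their models only after clipping or normalization. Gated DeltaNet does normalize its outputs (Yang et al., 2025b). Theorem 2 needs no such assumption.

**Limitations & Future Work:** Our bounds are worst-case, and $K$ comes from compactness, so it is not explicit. They are compatible with real gains when the entities fit in the state. The Transformer in Theorem 3 may have real feed-forward coefficients, whereas Theorems 2 and 4 give finite descriptions. We do not treat chain of thought. Attention that selects the latest match (Brösamle, 2026) lies outside our class and solves last write directly. It would be interesting to know whether recurrence adds anything to it.

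## 6 CONCLUSION

Attention keeps a separate memory for each entity but can only count within it. Recurrence can update its memory freely but shares that memory among all entities. On tasks that must ignore unrelated context, stacking the two at fixed precision does not combine these strengths unless the recurrent state grows linearly with the number of names.

## REFERENCES

A. Ambainis, H. Buhrman, W. Gasarch, B. Kalyanasundaram, and L. Torenvliet. The communication complexity of enumeration, elimination, and selection. *JCSS*, 2001.

A. Ambainis, A. Nayak, A. Ta-Shma, and U. Vazirani. Dense quantum coding and quantum finite automata. *JACM*, 2002.

Anonymous. A unified formal framework to predict length generalization in linear RNNs, Transformers and hybrid models. Submitted to ICLR 2027, 2026.

D. Barrington, N. Immerman, C. Lautemann, N. Schweikardt, and D. Thérien. First-order expressibility of languages with neutral letters or: The Crane Beach conjecture. *JCSS*, 2005.

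M. Bojańczyk, B. Klin, and S. Lasota. Automata theory in nominal sets. *LMCS*, 2014.

M. Brösamle. Latest exact match attention. arXiv:2609.25802, 2026.

J. Cooper, I. Diakonikolas, M. Ma, and F. Sala. Expressivity-efficiency tradeoffs for hybrid sequence models. *ICML*, 2026a.

J. Cooper et al. The effect of layer ordering in hybrid architectures. arXiv:2610.18104, 2026b.

P. Erdős and R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.*, 1960.

X. Huang et al. A formal framework for understanding length generalization in Transformers. *ICLR*, 2025.

Y. Li and W. Merrill. Comparing Transformers and hybrid models at the token level. arXiv:2606.20936, 2026.

B. Liu, J. Ash, S. Goel, A. Krishnamurthy, and C. Zhang. Exposing attention glitches with flip-flop language modeling. *NeurIPS*, 2023.

W. Merrill et al. Olmo Hybrid: From theory to practice and back. arXiv:2604.03444, 2026.

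M. Naor and L. Stockmeyer. What can be computed locally? *SIAM J. Comput.*, 1995.

R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 1993.

Y. Sarrof, Y. Du, K. Stein, A. Koller, S. Thiébaux, and M. Hahn. On the ability of Transformers to verify plans. *ICML*, 2026.

H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.

A. Yang and D. Chiang. Counting like Transformers: Compiling temporal counting logic into softmax Transformers. *COLM*, 2024.

A. Yang, M. Cadilhac, and D. Chiang. Knee-deep in C-RASP: A Transformer depth hierarchy. *NeurIPS*, 2025a.

A. Yang et al. Algebraic decomposition theory for Transformer length generalization. arXiv:2608.13433, 2026.

S. Yang, J. Kautz, and A. Hatamizadeh. Gated delta networks: Improving Mamba2 with delta rule. *ICLR*, 2025b.

X. Ye, X. He, C. Liao, C. Wu, and P. Lu. A provable expressiveness hierarchy in hybrid linear-full attention. arXiv:2602.01763, 2026.

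## A MODELS AND PROGRAMS

The *padded encoding* of an input begins with a *preamble*, consisting of the start token and $\Delta$ blanks. Each statement is then followed by $\Delta$ blanks, forming a *block* of $\beta=r+1+\Delta$ tokens. No embedding window sees a name from another block. By causality, the final blanks do not affect the answer.

**Lemma 1** (Models to programs). *On padded encodings, hybrids of bounded complexity are simulated by programs with finitely many skeletons and with $\mathrm{cap}_n=O(\log n+D\log(2+n/D))$. Name-blind models give name-blind programs. Head-rounded models give linear programs.*

*Proof.* An embedding holds at most $\Delta$ names. Each group has at most $W/\delta$ frequent names, so the number of names held stays bounded through the layers. Combine the records of a block into one record, whose label and tags are tuples. A first step, with $g=0$, computes the embedded block from the statement.

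*Attention layers.* Fix a token $t$ of block $i$. Let $N_\pi$ count the tokens $j\le t$ with pattern $\pi$, and let $N_{\pi,a}(c)$ count those that also give $c$ the tag $a$. Each count is a sum of invariant weights over earlier blocks, plus contributions from block $i$ and the preamble. Those contributions depend only on the type of the pair formed by the block record and $c$.

Scores are constant on patterns. So each head coordinate is a linear function of these counts divided by $\sum_\pi t^{s_\pi}N_\pi>0$. Clearing denominators turns the polynomials of $F,F'$ into boundedly many tests of bounded degree.

In a head-rounded model it suffices to compare each head coordinate with boundedly many half-grid points. Scores are bounded multiples of $2^{-3p}$. After clearing the denominator and scaling, each comparison has the form (1) with $\lambda=t^{2^{-3p}}$, and $t\ge i$.

*Visibility.* Suppose block $i$ does not hold $c$, and $c$ is frequent in the token group $\pi$. Let $N'$ tokens of this group lie in earlier blocks. At most $N'$ blocks contain these tokens, and at least $\delta N'/\beta$ of these blocks hold $c$. The blocks in question form a union of groups. So $c$ is visible at block level with parameter $\delta/\beta$.

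*Recurrent layers.* These are memory steps. Fix the previous block's record, for which there are $n^{O(1)}$ choices. For each $x\in X$, the readouts in a block with record $x$ are affine in the incoming state. The response is thus determined by the signs of $O(n)$ polynomials of bounded degree in at most $D$ variables. For $q\ge D$, any $q$ such polynomials have $(O(q/D))^D$ sign patterns (Warren, 1968; Pollack & Roy, 1993). For $q<D$ they have at most $3^D$. □

Huang et al. (2025) scale scores by the logarithm of the full input length and read answers at all positions. Lemma 1 also covers that convention: pad with blanks to length $n$ and replace $t^s$ by $n^s$.

**Lemma 2** (Programs to models). *Every guarded program is computed by an ordered Transformer, and by a Transformer if it is name-blind.*

*Proof.* Take $\Delta=r+1$. At the last token of a statement, embed its record using one-hot codes for labels and nonzero tags. The start token and all remaining tokens get two special labels and hold no names. Now $\bar x$ determines the type of $x$. So a memory step needs only $F$, or an order-type update.

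Consider an attention step. Given the type of $x$, the pattern of $(x,y)$ is determined by $\bar y$ and the numbers $\sum_cx[c]_a\,y[c]_{a'}$. These are integers in $[0,W]$. Let $s(x,y)$ have them as its digits in base $W+1$. This score has the permitted form, because the label coordinates of $x$ sum to 1. For a fixed type of $x$, distinct patterns get distinct scores.

Use one head with score $qs$ for each $q\ge0$ below the number of patterns. Its values are the start-token indicator and the tags. It returns

$$\frac{t^{qs_{\rm start}}}{Z_q}\qquad\text{and}\qquad\frac1{Z_q}\sum_\pi t^{qs_\pi}N_{\pi,a}(c),\qquad\text{where } Z_q=\sum_\pi t^{qs_\pi}N_\pi .$$

Head 0 reveals $t$, so the heads reveal every $Z_q$ and every numerator. For $t\ge2$ the numbers $t^{s_\pi}$ are distinct. Inverting a Vandermonde matrix expresses all $N_\pi$ and $N_{\pi,a}(c)$ as rational functions of the head outputs.

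The weight $g(x,y,c)$ is determined by the pattern and the tags $x[c],y[c]$. So $F,F'$ can discard the special labels, subtract the term $j=t$, and apply $\Phi$. Groups that share a name with $x_t$ are the same as in the program, so the visibility requirement holds. □

**Lemma 3** (Untied weights). *Consider standard hybrids of arbitrary width, without positional embeddings, whose rounded head outputs and ReLU or Heaviside MLP outputs are added to the residual stream. Suppose the following are bounded:*

- *depth, number of heads and parameter precision;*
- *embedding norms, MLP parameter norms, and the operator norms of the attention and unembedding matrices;*
- *the number of coordinates that MLPs and recurrent heads read or write;*
- *recurrent outputs, by clipping or normalization.*

*Then for every $n'$ there is $n$ such that any such model on $n$ names agrees, on inputs over some $n'$ of them, with a name-blind, head-rounded model of bounded complexity.*

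In Anonymous (2026), the third condition follows from bounded Frobenius norms and precision.

*Proof.* Nonzero parameters are bounded away from zero. So each embedding, and each row and column of an attention matrix, has $O(1)$ nonzero entries. Join two coordinates if some query-key or value matrix has a nonzero entry between them. This graph has bounded degree.

Let $Y_0$ be the $O(1)$ coordinates used by MLPs, recurrent heads, the unembedding, and tokens other than names. Let $Y_c$ contain the coordinates whose distance from $Y_0$, or from the support of the embedding of $c$, is at most the depth. These sets have bounded size. Activations are supported on the union of the $Y_c$ for names in the input.

By the sunflower lemma (Erdős & Rado, 1960), for large $n$ there are arbitrarily many names whose sets $Y_c$ pairwise intersect in the same core $Y\supseteq Y_0$. Only $O(1)$ petals $Y_c\setminus Y$ are adjacent to the core, and each petal is adjacent to $O(1)$ others. So we may keep many names with no such adjacencies.

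By pigeonhole, we may also assume that the restricted matrices and embeddings are identical across petals, and that the embeddings agree on $Y$. Take $Y$ as the shared block and the petals as name blocks. All activations lie on a bounded grid, and the recurrent heads read only $Y$. □

## B MAIN PROOF

We prove Theorem 1. Throughout, fix a skeleton with $T$ steps.

### B.1 Keeping Names Within Their Components

Attention can broadcast a name, such as the first name in the input, to every later position. We first exhaust this ability.

For a finite set $P$ of names, *$P$-types* and *$P$-patterns* are orbits under the renamings that fix each name in $P$. The $P$-patterns split each group into *$P$-groups*. A $P$-group at $i$ is *linked* if its records share a name outside $P$ with $x_i$.

Fix $m$. A *stage* $(u,\nu)$ consists of a sequence $u$ of at most $\nu$ statements over $c_1,\dots,c_\nu$. An *$h$-extension* of it is a sequence $v$ of at most $h$ statements over $c_{\nu+1},\dots,c_{\nu+h}$ whose components have at most $m$ statements each. It leads to the stage $(uv,\nu+h)$. An $h$-extension followed by an $h'$-extension is an $(h+h')$-extension.

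**Lemma 4.** *There is $b$ depending only on the skeleton, and for each $m$ there is $E$, with the following property. For every program with this skeleton and all $\nu_0,h\ge1$, there are*

- *a stage $(u,\nu)$ with $|u|\ge\nu_0$ and $\nu+h\le\nu_0+Eh$, and*
- *a set $P\subseteq\{c_1,\dots,c_\nu\}$ with $|P|\le b$,*

*such that at every position $i$ of every $h$-extension, and at every level:*

1. *each name outside $P$ held by $x_i$ occurs in the component of $i$;*
2. *if an attention step follows, each visible name outside $P$ is held by $x_i$ or is frequent in a linked $P$-group.*

*Proof.* Put $b_0=0$ and $b_{\ell+1}=b_\ell+U_\ell W/\delta$, where $U_\ell$ bounds the number of $P$-types of level-$\ell$ records when $|P|\le b_\ell$. Set

$$b=b_T,\qquad q=(m/\delta+1)\max_\ell U_\ell,\qquad h_\ell=(q+1)^{T-\ell}h,\qquad E=(q+1)^T.$$

We construct stages $(u_\ell,\nu_\ell)$ and increasing sets $P_\ell$, with $|P_\ell|\le b_\ell$, such that property 1 holds at level $\ell$ for $P_\ell$ and all $h_\ell$-extensions. Start with $\nu_0$ statements about $c_1$ and with $P_0=\emptyset$. A memory step keeps tags, so it requires no change.

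Consider an attention step. A *class* consists of all positions whose level-$\ell$ records have a given $P_\ell$-type. It is *small* if it has at most $m/\delta$ members. While some $h_{\ell+1}$-extension adds a member to a small class, append that extension. This happens at most $q$ times. Call the result $(u_{\ell+1},\nu_{\ell+1})$. Obtain $P_{\ell+1}$ by adding to $P_\ell$ every name frequent in a class of $u_{\ell+1}$. There are at most $U_\ell W/\delta$ such names.

Let $v$ be an $h_{\ell+1}$-extension of the new stage. Everything after $u_\ell$ forms an $h_\ell$-extension, so the induction hypothesis applies to $v$. Suppose $c\notin P_{\ell+1}$ is visible at a position $i$ of $v$ and is not held by $x_i$. Then $c$ is frequent in some $P_\ell$-group $G$. We claim that $G$ is linked.

Otherwise, $G$ consists of the members of one class that precede $i$ and share no name outside $P_\ell$ with $x_i$. Records in $u_{\ell+1}$ hold only names occurring there, so they share no such name with $x_i$. Hence $G$ contains the whole part $G_0$ of that class in $u_{\ell+1}$. There are three cases.

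- If $G_0$ is small, then $v$ added no member, so $G=G_0$. This puts $c$ in $P_{\ell+1}$.
- If $G_0$ is not small and $c$ occurs in $v$, then at most $m<\delta|G|$ records hold $c$.
- If $G_0$ is not small and $c$ does not occur in $v$, then no record of $v$ holds $c$. So $c$ is frequent in $G_0$ and lies in $P_{\ell+1}$.

Each case is a contradiction, which proves the claim. By the induction hypothesis, a linked group lies in the component of $i$, and so $c$ occurs in that component. Only visible names are held at level $\ell+1$, so the induction is complete.

Take the last stage and $P=P_T$. After any stage $\ell$, the later additions together with a final $h$-extension form an $h_\ell$-extension. This gives the bound on $\nu+h$ and property 1 at all levels. For property 2, split the linked $P_\ell$-group into $P$-groups. Each is still linked, since the shared name occurs in the final extension, and $c$ is frequent in one of them. □

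### B.2 A Compact Family of Guarded Programs

Given $P$, view a record as a *$P$-record* by moving the tags of the names in $P$ into its label. Given $(x,c)$ and $y$, let $y^\flat$ be $y$ with its names outside $P$ replaced by fresh ones. Define

$$g^\circ(x,y,c)=g(x,y,c)-g(x,y^\flat,c). \tag{2}$$

By invariance, $g(x,y^\flat,c)$ depends only on the $P$-types of $(x,c)$ and of $y$. Also, $g^\circ$ satisfies condition 2 of Definition 4 on $P$-records.

**Limit tests.** Give $\{0,1\}^{\mathbb Z^k}$ the product topology, which is compact and metrizable.

For a skeleton that is not linear, the *limit tests* are the closure of the set of tests $[Q\ge0]$ with $\deg Q\le e$. Each is a Boolean combination of polynomial inequalities. To see this, write $Q(z)=\langle v,\zeta(z)\rangle$, where $\zeta(z)$ is the vector of monomials. Take a convergent sequence of tests with coefficient vectors $v_n$. If $v_n=0$ infinitely often, the limit is constant. Otherwise a subsequence of $v_n/\|v_n\|$ converges to a unit vector $v$. The sign of $\langle v,\zeta(z)\rangle$ decides the limit wherever it is nonzero. For the remaining $z$, project the $v_n$ onto $v^\perp$ and repeat. The dimension drops each time.

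For a linear skeleton, the *limit tests* are

$$[(\varphi_e(z),\dots,\varphi_0(z))\ge_{\rm lex}(\theta_e,\dots,\theta_0)],\qquad\theta_a\in\mathbb Z\cup\{\pm\infty\},$$

with $\varphi_a$ as in (1). They form a compact set, since there are finitely many choices of forms and the test depends continuously on the extended integers $\theta_a$. Each is a Boolean combination of integer linear inequalities.

In both cases we have:

> (★) For each finite box in $\mathbb Z^k$ there is $i_0$ such that every integer translate of a test at a position $i\ge i_0$ agrees on that box with a limit test.

Translation preserves polynomial degree, which settles the first case. In (1), translation only changes $\theta$. For large $\lambda$, the sum in (1) orders the box lexicographically by $(\varphi_e,\dots,\varphi_0)$. So we can take the least accepted vector as threshold, or $+\infty$ if there is none.

**Candidates.** A *candidate* specifies:

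- a size $|P|\le b$;
- for each attention step and each $P$-type $\tau$ of $(x,c)$, a function $\Psi_\tau$ of $e$ limit tests;
- for each memory step, a table from order types of $P$-records to labels, or from their types if the skeleton is name-blind.

It runs on inputs whose names lie outside $P$. Memory steps use the tables. Attention steps set

$$x'_i[c]=\Psi_\tau\Big(\sum_{j<i}g^\circ(x_i,x_j,c)\Big),$$

except that a name outside $P$ gets tag $0$ unless it is held by $x_i$ or is frequent in a linked $P$-group. This exception is decided by integer linear tests on guarded counts. If a resulting record holds more than $W$ names, later steps treat it as a fixed record holding none.

Each candidate, viewed as acting on $P$-records, is a guarded program of the kind required in (a). Since $b$ does not depend on $m$, the candidates form one compact space.

Suppose (a) fails. Then every candidate errs on some input. On inputs of at most $m$ statements, the maps $\Psi$ are evaluated only on a finite box $Z_m$. So the candidates that err on such an input form an open set. These sets increase with $m$ and cover the space. Hence there is $m$ such that *every candidate errs on an input of at most $m$ statements*. Fix this $m$.

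A *color* is a candidate with its maps $\Psi$ restricted to $Z_m$. There are finitely many colors. For each color $\kappa$, fix a counterexample $w_\kappa$ of at most $m$ statements. It remains a counterexample under any order-preserving change of names.

### B.3 Scheduling the Counterexamples

All constants below depend only on $f$ and the skeleton. Let $\rho=\max(rm,W)$.

Suppose $I$ is a set of $R$ names outside $P$, and we are given a response for each memory step on records over $P\cup I$. For every $j\le W$, color each $j$-subset of $I$ by the responses to the records holding exactly those names outside $P$, indexed by order type. By the finite Ramsey theorem, a sufficiently large constant $R$ guarantees a subset $J\subseteq I$ of size $\rho$ on which responses depend only on order types.

Take a program with our skeleton and a large $n$. Put $N=\lfloor n/K_1\rfloor$ for a large constant $K_1$, and $h=N\max(R,m)$. Apply Lemma 4 with $\nu_0=i_0$, taken from (★) for $Z_m$. This gives $(u,\nu)$ and $P$. Choose disjoint *pools* $I_1,\dots,I_N$ of $R$ names each among $c_{\nu+1},\dots,c_{\nu+h}$.

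For each memory step, let $X$ contain its possible input records whose names lie in $P\cup I_a$ for some $a$. Then $|X|=O(N)$. For large $K_1$ and $n$, both $|X|$ and $\nu+h$ are at most $n$.

Let $v$ be an $h$-extension with $|uv|<n$, and put $i=|uv|+1$. The *situation* after $uv$ consists of:

1. the response of each memory step on its set $X$;
2. for each attention step and $P$-type $\tau$, the restriction to $Z_m$ of
$$z\mapsto\Phi_{i,\tau}(\Gamma_\tau+z),\qquad \Gamma_\tau=\sum_{j<i}g(x,x_j^\flat,c),$$
where $(x,c)$ is any pair of $P$-type $\tau$, and $\Phi$ uses the underlying type.

The situation is determined before the next statement is chosen. There are $O(2^{\mathrm{cap}_n})$ situations.

Let $J\subseteq I_a$ have size $\rho$, and let $\kappa$ be a color for the size $|P|$. Say that $(J,\kappa)$ *fits* a situation if the tables of $\kappa$ give the responses in item 1 on records over $P\cup J$, and its maps $\Psi$ are those in item 2. By the choice of $R$ and by (★), every situation has a fitting pair in every pool.

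Choose $(J_a,\kappa_a)$ uniformly and independently for each pool. Each choice fits a given situation with probability at least a constant $\eta>0$. The probability that some situation is fitted by none of the choices is therefore

$$O(2^{\mathrm{cap}_n})\,(1-\eta)^N.$$

For a large constant $K$, this is below 1 whenever $n\ge K$ and $\mathrm{cap}_n\le n/K$. Assume these inequalities. Fix choices such that every situation is fitted by at least one of them.

Let $w_a$ be $w_{\kappa_a}$ rewritten, in an order-preserving way, with names from $J_a$. Starting from $u$, repeatedly pick a pool $a$ whose pair fits the current situation, and append the next statement of $w_a$. Stop as soon as some $w_a$ is complete. This takes at most $Nm$ steps, and the appended sequence $v$ is an $h$-extension.

**Claim.** *For every $a$, the $P$-records at the positions taken from $w_a$ equal those in the run of $\kappa_a$ on $w_a$ alone.*

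We use induction on the position, and within a position on the level. Level 0 is clear. By Lemma 4(1), these positions hold only names in $P\cup J_a$, and no other position holds a name in $J_a$. Memory steps then agree, because the pair fits.

For an attention step and $c\in P\cup J_a\cup\{*\}$, equation (2) gives

$$\sum_{j<i}g(x_i,x_j,c)=\Gamma_\tau+\sum_{j<i}g^\circ(x_i,x_j,c).$$

Only positions of $w_a$ contribute to the last sum. It therefore equals the candidate's count vector, which lies in $Z_m$. Since the pair fits, $\Phi$ and $\Psi$ return the same entry.

The linked $P$-groups are the same in both runs. So by Lemma 4(2), the candidate's exception never erases a nonzero tag. All other names get tag $0$ in both runs. This proves the claim.

Finally, let $w_a$ be the completed counterexample. The program's answer on $uv$ is the answer of $\kappa_a$ on $w_a$, which differs from $f(w_a)$. Distractor invariance gives $f(w_a)=f(uv)$. So the program errs on an input with at most $n$ statements over $c_1,\dots,c_n$. This proves (b). □

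**Remark 1.** Suppose we consider only programs that never change tags. Then we may take $P=\emptyset$ and restrict to candidates that never change tags. Lemma 4(1) is automatic, and Lemma 4(2) is not needed. The guarded program in (a) then uses only the weights $g^\circ$.

## C TASKS AND RASP EXPRESSIVENESS

### C.1 Proof of Theorem 2

C\*-RASP$_{\rm atomic}$[local] is part of H-RASP. Conversely, let an H-RASP program compute $f$. Spread the names far enough apart that no match with $\omega\ne0$ succeeds. This does not change $f$. Use the padded encoding, with $\Delta$ larger than every offset.

Let the label of a statement store the predicates computed so far at all tokens of its block. Boolean, periodic, local and monoid operations are name-blind memory steps. After a case distinction on the conditionals, a comparison is an integer linear inequality in counts. The preamble and the current block contribute constants determined by the current type. An earlier block $y$ contributes a sum of terms of two forms:

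$$\chi(\text{label of }y),\qquad [\text{argument }a\text{ of }x=\text{argument }a'\text{ of }y]\cdot\chi(\text{label of }y),$$

where $\chi$ is integer-valued.

We obtain a name-blind linear program that never changes tags and is correct on all inputs. Its capacity is bounded, so Theorem 1(a) and Remark 1 apply. In $g^\circ$, terms of the first form cancel and terms of the second form survive.

Now compute the labels of the guarded program at the last token of each statement. Local operations recognize these tokens and recover $\sigma$. Equalities among the current arguments are definable, because

$$[w_{i-\gamma}=w_{i-\gamma'}]=\#[j\le i,\ w_{j-\gamma}=w_{i-\gamma'}]\top-\#[j\le i,\ w_{j-\gamma-1}=w_{i-\gamma'}]\top.$$

So the type of the current record is definable, which handles the memory steps. Each surviving term sums to an integer combination of match counts, less its value at $j=i$. All tests are integer comparisons. □

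### C.2 Proof of Theorem 4

**(2) or (3) implies (1).** By Appendix C.1 or Lemma 1, we have linear programs of capacity $o(n)$ with finitely many skeletons. Theorem 1 gives a guarded program with integer linear tests. Restrict it to inputs with a single name. Only finitely many records occur, so we can represent them by predicates. Given the current record, each count is an integer combination of prefix counts of these predicates and a constant. This is a C-RASP program for $L$.

**(1) implies (2).** Work at the name tokens. Read $\sigma$ from the previous token, and replace each prefix count by a match count for the current name.

**(1) implies (4).** Each C-RASP comparison is a Boolean combination of earlier predicates and tests $[\sum_{j\le i}a_j\ge\theta]$. Here $\theta$ is an integer, and $a_j$ is an integer determined by earlier predicates at $j$.

Embed each name token with its name and the preceding symbol. Let other tokens hold no names. Use a head with a large score $s_0$ on the start token and on occurrences of the current name, and score 0 elsewhere. Its value is $\frac12+2a_j$ at name tokens, $\frac32-2\theta$ at the start token, and $\frac12$ elsewhere. The output minus $\frac12$ has the sign of

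$$2\Big(\sum_{j\text{ matching}}a_j-\theta\Big)+1+\varepsilon,\qquad|\varepsilon|\le2t^{1-s_0}\max_j|a_j|<1\quad(t\ge2).$$

Rounding to the nearest integer therefore decides the test. The map $F$ performs the Boolean operations.

**(4) implies (3)** is immediate. □

### C.3 Proof of Corollary 1

For the lower bounds, it suffices to show that no guarded program computes these tasks. Appendix C.1 and the proof of Theorem 3 then apply.

**Toggle.** Repeat one statement forever. By induction on the level, the records are eventually constant. Indeed, eventually constant records give counts that are eventually affine in $i$, and a polynomial in $i$ has eventually constant sign. So the answer cannot keep alternating.

**Last write.** Use a single name. Let $\Lambda(w)$ list how often each record occurs at each level on $w$. The records of the next statement are determined by that statement and $\Lambda(w)$.

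The pair $(\Lambda(w\sigma),\sigma)$ also determines $\Lambda(w)$. Subtracting the last level-0 record gives the level-0 counts of $w$. These determine the last level-1 record, which we subtract in turn, and so on.

If the program were correct, $\Lambda$ would determine the last statement of any sequence of writes, by appending a read. Undoing statements one at a time would then recover the whole sequence. But there are $2^m$ sequences of $m$ writes and only $(m+1)^{O(1)}$ values of $\Lambda$.

**Shell game and connectivity.** Measure distance in the adjacency graph of the statements. Put $\rho_0=0$ and $\rho_{\ell+1}=5\rho_\ell+2$. We claim that the level-$\ell$ record at $i$ holds only names occurring within distance $\rho_\ell$ of $i$, and is unchanged by deleting statements farther away.

This is clear at level 0 and is preserved by memory steps. In an attention step, a record sharing a name with $x_i$ is within distance $2\rho_\ell+1$. So a visible name occurs within distance $3\rho_\ell+1$, and any record holding it is within distance $4\rho_\ell+2$. Only these records affect $x'_i$. They are unchanged by deletions beyond $\rho_{\ell+1}$, and deletion cannot bring other statements closer. The claim follows.

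Now put a ball under $c_1$, swap $(c_1,c_2),\dots,(c_{k-1},c_k)$, and ask about $c_k$. Deleting the first statement changes the answer, although it is at distance $k$ from the query. For large $k$ this contradicts the claim. For connectivity, query the ends of a long path and delete its middle edge.

**Upper bounds.** Let $\mathbf e_a\in\mathbb R^n$ be the unit vector of the name $a$. Start from $S=0$ and use:

- $S\mapsto(I-\mathbf e_a\mathbf e_a^\top)S+v\,\mathbf e_a$ to write the bit $v$, or to put a ball with $v=1$;
- $S\mapsto(I-2\mathbf e_a\mathbf e_a^\top)S+\mathbf e_a$ to toggle;
- $S\mapsto(I-(\mathbf e_a-\mathbf e_b)(\mathbf e_a-\mathbf e_b)^\top)S$ to swap.

Apply each update at the last token of its statement, and the identity elsewhere. The readout $\mathbf e_a^\top S$ gives the answer. □
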